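# The Computational Power of Quasiprobabilities with Only Classical Correlations in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasiprobabilistic models produce correlations beyond quantum theory, and they efficiently decide every language in AWPP, a class believed to be larger than BQP. We show that this computational power needs no non-classical correlations. We construct a generalised probabilistic theory that is freely composable, causal and tomographically local, and has finite-dimensional systems. Its correlations in every Bayesian network are exactly the classical ones, yet the languages it decides efficiently are exactly AWPP. More generally, every theory with these four properties and classical control, including quantum theory, has an extension with the same correlations in every network and with this computational power. Networks are understood as usual, with no bound on the dimension of latent systems. Hence, unless BQP = AWPP, no principle that quantum theory satisfies and that constrains only these correlations can guarantee that a theory is simulable on a quantum computer. The proof builds a local hidden variable model using secret sharing and a Banach space without the approximation property.

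**Keywords:** Quantum Causality · Quasiprobability Distributions · Generalised Probabilistic Theories · Computational Complexity

## 1 Introduction

Generalised probabilistic theories (GPTs) allow us to ask which limits of quantum theory follow from simple principles. One such limit concerns correlations. Each theory determines a set of distributions for each Bayesian network with latent nodes [1], and principles such as information causality [2] exclude a theory when these sets are too large. Another limit concerns computation. Barrett conjectured that a quantum computer can efficiently simulate any GPT [3]; see [4] for a refined version.

It is natural to hope that the two limits are linked, so that a theory with excessive computational power would also have excessive correlations. There is some evidence for a link. Maximally nonlocal correlations make communication complexity trivial [5]. In the other direction, Barrett's generalised local theory can be simulated classically [3], and generalised notions of separability yield both local hidden variable models and classical simulations [6].

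Quasiprobabilities are extreme in both respects. They reproduce all non-signalling correlations in Bell scenarios [7]. Becsi and Hoban [8] extended this to tree-structured correlation scenarios and to the triangle, where quasiprobabilities go beyond every GPT. On the computational side, Lee and Barrett showed that efficient computation in a tomographically local theory lies in the class AWPP [9]. Barrett, de Beaudrap, Hoban and Lee attained this bound with quasiprobabilistic Turing machines, and asked which principles would single out the power of quantum computers [10]. Their theory is *non-free*: only certain circuits may be built from its devices. In their conclusions, Becsi and Hoban point to non-freeness as one explanation for the strength of quasiprobabilistic models, and ask how such models relate to free GPTs.

A small example shows the difficulty. The matrix
$$
\begin{pmatrix}1&-1\\0&2\end{pmatrix}
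$$
preserves normalisation and doubles the probability of the value 1 of a bit. Suppose we guess an $n$-bit witness for a problem that has at most one, verify it, and apply this matrix $n$ times to the result. We then learn with certainty whether a witness exists. However, anyone holding the devices could rewire them to amplify an event that is not rare, and obtain a negative probability. Even if all rewirings gave valid probabilities, the devices could still be shared among distant parties who try to violate a Bell inequality. We need a fixed finite set of devices that withstands both uses, in circuits of every size.

### 1.1 Contributions

We show that such devices exist. Call a theory *standard* if it is free, causal and tomographically local, and has finite-dimensional systems and classical control. Our main result, Theorem 3, extends any standard theory $\mathsf T$ to a standard theory $\mathsf T^+$ with two properties:

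- $\mathsf T^+$ has exactly the correlations of $\mathsf T$ in every Bayesian network;
- $\mathsf T^+$ efficiently decides exactly the languages in AWPP.

Starting from classical probability, we obtain a theory that violates no Bell inequality, for any number of parties or sources, but decides graph isomorphism in polynomial time without error. Starting from quantum theory, we obtain a theory with this power and exactly the quantum correlations. By [9], no tomographically local theory can efficiently decide more than AWPP.

The closest earlier result is [10], whose theory is non-free and comes with no guarantee on its correlations. Cavalcanti, Selby and Sainz turn quasiprobabilistic decompositions into free theories [11], but their aim is to realise all non-signalling channels. Massar shows that it is undecidable whether a finite list of devices can be composed freely [12].

Our proof borrows several ideas. Encoding computations by cubic polynomials over $\mathbb F_2$ is familiar from quantum computing [13]. Protecting a computation by additive secret sharing comes from private circuits [14]. Lemma 9 is a variant of the exchange between signed responses and signed latent variables in [7, 8]. Finally, we use Enflo's counterexample to the approximation problem [15] to build a check that penalises incorrect wiring and has a local model of its own.

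### 1.2 Paper Structure

Section 2 gives the definitions and states the main theorem. Section 3 reduces it to a statement about signed tensor networks, which we prove in Section 4. Section 5 discusses consequences and open questions. The proofs of the supporting results are in the Appendix.

## 2 Theories, Correlations and Computation

We use the circuit framework of [16, 1]. A theory has systems and tests. A test has input systems, output systems and finitely many outcomes. A closed circuit is an acyclic wiring of tests with no unconnected ports, and the theory assigns probabilities to its outcomes.

**Definition 1 (Standard Theory).** A theory is *standard* if it has the following properties.

- *Finite dimension and tomographic locality.* Each system has a finite-dimensional real vector space. Its states span this space and its effects span the dual. Composite systems are tensor products, outcomes of tests are linear maps, and probabilities are computed by contraction.
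- *Causality.* Each system has a unique deterministic effect.
- *Freeness.* Tests are closed under coarse-graining, parallel composition and every sequential composition with matching types.
- *Classical control.* The theory contains all finite classical systems and stochastic maps. An outcome can be recorded on a classical system, and a classical input can select among finitely many tests of the same type.

Let $\mathcal G$ be a DAG with latent nodes and finite-valued observed nodes. Following [1], we assign a system to each edge leaving a latent node, a deterministic test to each latent node, and a measurement to each observed node. The test at a node may depend on the values of its observed parents. We write $\mathsf T(\mathcal G)$ for the set of observed distributions obtained in this way from a theory $\mathsf T$. Classical probability gives the classical set $\mathcal C(\mathcal G)$. Finite-dimensional quantum theory gives the quantum set $\mathcal Q(\mathcal G)$. Both theories are standard.

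A *uniform family* [9] is a family of closed circuits $C_x$ generated from $x$ in polynomial time. The circuits use a finite set of tests with efficiently approximable matrix entries, and acceptance is a polynomial-time function of the outcomes. We write $\mathrm{BGP}(\mathsf T)$ for the class of languages decided by uniform families in $\mathsf T$ with error at most $1/3$.

**Definition 2 (Bounded Gap Function).** A function $f:\{0,1\}^*\to[-1,1]$ is a *bounded gap function* if $f(x)=g(x)/2^{\pi(|x|)}$. Here $\pi$ is a polynomial, and $g(x)$ is the number of accepting paths minus the number of rejecting paths of a nondeterministic polynomial-time machine.

By Fenner's characterisation [17], a language is in AWPP iff some bounded gap function is at least $1/3$ on the language and at most $-1/3$ off it. We also use the inclusions $\mathrm{BQP}\subseteq\mathrm{AWPP}$ [18] and $\mathrm{BGP}(\mathsf T)\subseteq\mathrm{AWPP}$, the latter for every tomographically local $\mathsf T$ [9].

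**Theorem 3 (Main Theorem).** *Every standard theory $\mathsf T$ is contained in a standard theory $\mathsf T^+$ with the following properties.*

1. *For every DAG $\mathcal G$, we have $\mathsf T^+(\mathcal G)=\mathsf T(\mathcal G)$.*
2. *For every bounded gap function $f$, some uniform family in $\mathsf T^+$ accepts $x$ with probability exactly $(1+f(x))/2$.*

*In particular, $\mathrm{BGP}(\mathsf T^+)=\mathrm{AWPP}$.*

**Corollary 3.1.** *The following are equivalent:*

1. *$\mathrm{BQP}=\mathrm{AWPP}$;*
2. *every standard theory whose correlations are $\mathcal C(\mathcal G)$ for all $\mathcal G$ has $\mathrm{BGP}\subseteq\mathrm{BQP}$;*
3. *every standard theory whose correlations are $\mathcal Q(\mathcal G)$ for all $\mathcal G$ has $\mathrm{BGP}\subseteq\mathrm{BQP}$.*

*Proof.* The first statement implies the others by [9]. For the converses, apply Theorem 3 to classical probability and to quantum theory. ∎

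When $f$ takes only the values $\pm1$, the computation has no error. This covers the class SPP, which contains graph isomorphism [19].

## 3 From Signed Circuits to Theories

We first set aside positivity and normalisation, and work with arbitrary real tensors.

**Definition 4 (Signed Gate Set).** A *signed gate set* has finitely many wire types, each with a finite-dimensional real vector space, and finitely many gates. A gate is a linear map from the tensor product of its input spaces to that of its output spaces. The *value* $Z(C)$ of a closed acyclic circuit $C$ is its contraction. The set is *spanning* if, for each type, the gates with a single wire of that type span both its space and the dual.

The *past* of a gate in a circuit consists of that gate and all gates with a directed path to it, together with the wiring between them.

**Definition 5 (Local Boundedness).** A signed gate set is *locally bounded* if the following holds. Each occurrence $t$ of a gate draws an independent, countably valued *seed*, whose distribution depends only on the gate. A fixed rule assigns it a *factor* $b_t\in[-1,1]$, which depends only on the past of $t$ and the seeds in that past. For every closed circuit $C$,
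$$
Z(C)=\mathbb E\prod_{t\in C}b_t. \tag{1}
$$

The rule need not be efficient, and a gate may inspect its entire past. It may not know where any wire leads outside that past. This restriction is what makes the model classical in the sense of Bayesian networks.

**Proposition 6.** *Let $\mathsf T$ be standard, and take any family of spanning, locally bounded gate sets with disjoint wire types. There is a standard theory $\mathsf T^+\supseteq\mathsf T$ with $\mathsf T^+(\mathcal G)=\mathsf T(\mathcal G)$ for every $\mathcal G$. It has a test with outcomes $\pm1$ for each gate, and in every connected closed circuit $C$ of these tests,*
$$
p\big((o_t)_{t\in C}\big)=2^{-|C|}\Big(1+Z(C)\prod_{t\in C}o_t\Big). \tag{2}
$$
*Gates with rational matrices give tests with rational matrices.*

The proof is in Appendix A. It adds one dimension to each wire, to carry the normalisation. Our main technical result is the following.

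**Theorem 7.** *For every bounded gap function $f$ there is a spanning, locally bounded gate set with rational matrices, and a polynomial-time map from strings $x$ to connected closed circuits $C_x$, such that $Z(C_x)=f(x)$.*

*Proof of Theorem 3.* Apply Proposition 6 to the gate sets of Theorem 7, one for each $f$. Run $C_x$ and accept if the product of the outcomes is $+1$. By (2), this has probability $(1+f(x))/2$. Hence $\mathrm{AWPP}\subseteq\mathrm{BGP}(\mathsf T^+)$, and [9] gives the reverse inclusion. ∎

## 4 A Local Model for Quasiprobabilistic Computation

We now fix $f$ and prove Theorem 7. We will write $f(x)$ as an exponentially small average of signs, multiplied by many *amplifiers*, each of constant gain $\gamma$. The task is to remove these gains using only information in the past of each gate.

Each amplifier is responsible for one share of the variables being averaged. If the wiring of that share is wrong, a failed check pays for the gain. If it is right, the amplifier can reconstruct all the variables, and it can replace its gain by a bounded function of them.

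### 4.1 Three Ingredients

Throughout, $N\ge2$ and $\xi$ is a word of length $N$, consisting of a string $x$ followed by at least one blank. We set
$$
\Gamma=\{1,\dots,N\}^2,\qquad m=N^2,\qquad \mathbb F=(\mathbb F_2^r)^\Gamma ,
$$
and call the elements of $\Gamma$ *cells*. The three lemmas below are proved in Appendix B.

**Lemma 8 (Trilinear Form).** *There are integers $r\geq1$ and $\gamma\ge2$, and a polynomial $N_0$, with the following property. For all $N$ and $\xi$ there is a trilinear form $\tau=\sum_{a\in\Gamma}\tau_a$ on $(\mathbb F\oplus\mathbb F_2)^3$ such that:*

1. *$\tau_a$ involves only the three extra coordinates and the entries at the cells $a$, $a-(1,0)$ and $a-(0,1)$. Its coefficients depend only on $\xi_{a_1}$ and on which of $a_1,a_2$ equal $1$ or $N$.*
2. *Let $\beta$ be the mean over $\mathbb F^3$ of*
$$\chi(U,V,W)=(-1)^{\tau((U,1),(V,1),(W,1))}.$$
*Then $2^{(3r-1)m}\beta$ is an integer and $\gamma^m\beta\in\{0,f(x)\}$. If $N\ge N_0(|x|)$, then $\gamma^m\beta=f(x)$.*

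In particular, $|\gamma^m\beta|\le1$ always. This is the only way in which the boundedness of $f$ enters, and it gives the next lemma.

**Lemma 9 (Bounded Responses).** *For all $N$ and $\xi$ there are functions $h_c:\mathbb F^3\to\{0,\pm1\}$, one for each $c\in\Gamma$, such that for $Y$ uniform on $\mathbb F^3$ and every nonempty $\Delta\subseteq\Gamma$,*
$$
\mathbb E\Big[\chi(Y)\prod_{c\in\Delta}h_c(Y)\Big]=\gamma^{|\Delta|}\beta. \tag{3}
$$

The same functions work for all $\Delta$. An amplifier therefore need not know which other amplifiers are wired correctly.

Set $\eta=\gamma^{-3}$.

**Lemma 10 (Tags).** *There are a real Banach space $\mathbb X$, linearly independent $\psi_1,\dots,\psi_D\in\mathbb X$, linearly independent $\phi_1,\dots,\phi_D\in\mathbb X^*$, and a countably valued random pair $(\Psi,\Phi)\in\mathbb X\times\mathbb X^*$ such that:*

1. *the matrix $(\phi_d(\psi_{d'}))_{d,d'}$ is rational and has trace $1$;*
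2. *$\|\Psi\|,\|\Phi\|\le\sqrt\eta$;*
3. *for all $\psi\in\mathbb X$ and $\phi\in\mathbb X^*$,*
$$
\sum_d\phi(\psi_d)\,\phi_d(\psi)=\mathbb E\big[\phi(\Psi)\,\Phi(\psi)\big]. \tag{4}
$$

A *left tag* is a vector in the span of the $\psi_d$, and a *right tag* is a vector in the span of the $\phi_d$. A *source* emits $\sum_d\psi_d\otimes\phi_d$. A *check* is the map $\psi\otimes\phi\mapsto\phi(\psi)$. In these bases, sources and checks are rational tensors of finite dimension.

We say that a check *passes* if its two tags come from the same source, and that it *fails* otherwise. This is a property of the wiring in its past. A passing check contributes $1$ to the value of a circuit. In every other wiring, (4) lets us replace the source by a pair of short random vectors.

### 4.2 The Gates

We describe a circuit $C_{N,\xi}$ and read off the gates from it. Write $\bot=(1,1)$ and $\top=(N,N)$.

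**Layout.** There is one gate, called a *tile*, for each
$$z=(i,j,k,a)\in\Gamma^4=\{1,\dots,N\}^8 .$$
For each of the eight directions $p$ with $z_p<N$, a wire runs from $z$ to $z+e_p$. We call it an $I$-, $J$-, $K$- or $A$-wire according to which of $i,j,k,a$ changes.

For each $c\in\Gamma$ there is an *amplifier*, which has no outputs. Its three inputs are the $I$-, $J$- and $K$-*exit wires*, which come from the tiles
$$
(c,\top,\top,\top),\qquad(\top,c,\top,\top),\qquad(\top,\top,c,\top).
$$
The sets $\{i=c\}$, $\{j=c\}$ and $\{k=c\}$ are the $I$-, $J$- and $K$-*slabs* of index $c$.

**Labels and types.** The *label* of $z$ records $\xi_{a_1}$ and all pairwise comparisons ($<$, $=$ or $>$) among $1,z_1,\dots,z_8,N$. The type of a wire between tiles consists of its direction and the labels of its two ends. The three kinds of exit wire have one type each.

**Routes.** Order the directions as $i_1,i_2,j_1,\dots,a_2$. The *$I$-route* leaves a tile along the first direction outside $i_1,i_2$ whose coordinate is less than $N$. If there is none, it leaves along the $I$-exit wire. The $J$- and $K$-routes are defined in the same way. The label of a tile determines the wire along which each route leaves it.

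**Values.** Each tile has three values $u,v,w\in\mathbb F_2^r$. Its outgoing wires carry the following values, as basis vectors.

| Wire | $I$ | $J$ | $K$ | $A$ | exit |
|---|---|---|---|---|---|
| Values | $v,w$ | $u,w$ | $u,v$ | $u,v,w$ | none |

A tile with no incoming $J$- or $K$-wire samples $u$ uniformly. Any other tile copies $u$ from the first such wire, and multiplies by the indicator that all such wires agree on $u$. The value $v$ is treated likewise using $I$- and $K$-wires, and $w$ using $I$- and $J$-wires.

The tile also multiplies by the *phase* $(-1)^{\tau_a}$. It evaluates $\tau_a$ on its own values and those arriving on its $A$-wires. For the three extra coordinates it uses the indicators of $i=\bot$, $j=\bot$ and $k=\bot$.

**Tags.** Wires also carry tags, as further tensor factors.

- For each unit square with lowest corner $z$ and directions $p<q$, there is a source at $z$ and a check at $z+e_p+e_q$. The left tag travels through $z+e_p$ and the right tag through $z+e_q$.
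- There is a source at $(c,c,\top,\top)$ whose tags follow the $I$-route and the $J$-route. There is another at $(c,\top,c,\top)$ whose tags follow the $I$-route and the $K$-route. Both pairs are checked by the amplifier $c$.

An amplifier performs its two checks and multiplies by $\gamma$.

Each wire carries a bounded number of tags, in slots determined by its type. For the squares this is immediate. For the other sources, consider the tag following the $I$-route from $(c,c,\top,\top)$. It occupies only wires whose tail has $k=a=\top$. Among these, it occupies a $j_1$-wire iff the tail has $j_2=i_2$ and $j_1\ge i_1$, and a $j_2$-wire iff the tail has $j_1=N$ and $j_2\ge i_2$. The other three tags are analogous.

The linear map of a tile is thus determined by its label and the types of its wires. Only finitely many gates occur in all the circuits $C_{N,\xi}$ together.

**Probes.** To make the set spanning, we add gates with a single wire. Choose $\psi_d^*\in\mathbb X^*$ and $\phi_d^*\in\mathbb X$ with $\psi_d^*(\psi_{d'})=\phi_{d'}(\phi_d^*)=\delta_{dd'}$. Choose a rational $\epsilon>0$ so that all of $\epsilon\psi_d$, $\epsilon\phi_d$, $\epsilon\psi_d^*$ and $\epsilon\phi_d^*$ have norm at most $\sqrt\eta$.

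- A *preparing probe* emits fixed values, puts some $\epsilon\psi_d$ or $\epsilon\phi_d$ in each tag slot, and multiplies by $\eta$.
- A *measuring probe* multiplies by the indicator of fixed values, and pairs each tag with some $\epsilon\psi_d^*$ or $\epsilon\phi_d^*$.

We include all these probes for every wire type. Together with the tiles and the amplifier, they form a spanning gate set with rational matrices.

**Proposition 11.** $Z(C_{N,\xi})=\gamma^m\beta$.

*Proof.* All checks pass and all values agree. The values at $(i,j,k,a)$ are $u_i(a)$, $v_j(a)$ and $w_k(a)$, where the $u_i,v_j,w_k\in\mathbb F$ are independent and uniform. By trilinearity, the product of the phases is
$$\chi\Big(\sum_iu_i,\ \sum_jv_j,\ \sum_kw_k\Big),$$
which has mean $\beta$. There are $m$ amplifiers. ∎

### 4.3 Arbitrary Circuits

Now let $C$ be any closed circuit of these gates. Its tiles have labels and routes, but no given coordinates. Since $C$ is acyclic, every route ends at an amplifier or a measuring probe.

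A *fault* is either a failed check in a tile or a preparing probe. Each fault sends one *credit* along each of the three routes. For a failed check, the routes start at its tile. For a preparing probe, they start at the gate that receives its wire; if that gate is not a tile, all three credits end there.

An amplifier $\alpha$ is *good* if no credit ends at it and both of its checks pass. Let $S_I(\alpha)$ be the set of tiles whose $I$-route ends at $\alpha$, and define $S_J(\alpha)$ and $S_K(\alpha)$ likewise. These sets, and whether $\alpha$ is good, are determined by the past of $\alpha$.

**Lemma 12 (Slabs).** *Let $\alpha$ be good. Every $J$-, $K$- or $A$-wire with one end in $S_I(\alpha)$ has both ends there. With these wires, $S_I(\alpha)$ is isomorphic to an $I$-slab of some $C_{N,\xi}$, preserving directions and labels. The corresponding statements hold for $S_J(\alpha)$ and $S_K(\alpha)$.*

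**Lemma 13 (Clusters).** *The three slabs of a good amplifier have the same $N$, $\xi$ and index. The good amplifiers can be partitioned into* clusters *with the following properties.*

1. *Slabs from different clusters are disjoint.*
2. *The members of a cluster have the same $N$ and $\xi$. Their indices are distinct, and form a set $\Delta\subseteq\Gamma$.*
3. *The isomorphisms of Lemma 12 combine into a bijection from the union of the slabs of the cluster onto*
$$
\{(i,j,k,a): i\in\Delta\text{ or }j\in\Delta\text{ or }k\in\Delta\}.
$$

Both lemmas are proved in Appendix C.

### 4.4 The Local Model

*Proof of Theorem 7.* Take $C_x=C_{N,\xi}$ with $N=\max(N_0(|x|),|x|+2)$. This circuit is connected and can be generated in polynomial time. Its value is $f(x)$, by Lemma 8 and Proposition 11.

It remains to prove local boundedness. The seed of a tile consists of the values that it samples, and an independent copy of $(\Psi,\Phi)$ for each of its sources. Other gates need no seed. Let $C$ be any closed circuit. We construct the factors in three steps.

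**Step 1: the tags.** The tags contribute a scalar to $Z(C)$, separately from the values. A passing check and its source contribute $1$, so we delete them and ignore the corresponding seed.

Consider any remaining source. Its left tag is eventually paired with an element of $\mathbb X^*$, and its right tag with an element of $\mathbb X$. These elements come from probes or from other sources. By (4), we can therefore replace the source with its copy of $(\Psi,\Phi)$ and take the expectation. We do this for each remaining source in turn. All terms are bounded, so the expectations can be interchanged.

Every tag is now a vector of norm at most $\sqrt\eta$. Each failed check therefore evaluates to a number of modulus at most $\eta$. Equation (1) holds with the following provisional factors, each determined by the past of its gate and the seeds there.

- A tile has the product of its agreement indicators, its phase and its failed checks.
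- A preparing probe has $\eta$.
- A measuring probe has a number of modulus at most $1$.
- An amplifier has $\gamma$ times the product of its failed checks.

**Step 2: the credits.** For each fault, multiply the factor of its gate by $\gamma^3$. For each credit, divide the factor of the gate where it ends by $\gamma$. The product of all factors is unchanged. A credit travels along a directed path, so the new factors are still determined by the past.

Since $\eta\gamma^3=1$, all tiles and probes have factors in $[-1,1]$. So does any amplifier that is not good, because it receives a credit or has a failed check. Only the good amplifiers remain, each with factor exactly $\gamma$.

**Step 3: the good amplifiers.** A good amplifier finds $N$, $\xi$ and its index $c$ from its past. From the values in its own slabs, it computes $Y=(U,V,W)\in\mathbb F^3$, where
$$
U(a)=\sum_{b\in\Gamma}u(b,c,c,a),\quad V(a)=\sum_{b\in\Gamma}v(c,b,c,a),\quad W(a)=\sum_{b\in\Gamma}w(c,c,b,a).
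$$
It replaces its factor $\gamma$ by $h_c(Y)$. All factors now lie in $[-1,1]$. We must show that the expectation of their product has not changed.

Call a sampled value *private* if it is a $u$ sampled in $S_I(\alpha)$, a $v$ sampled in $S_J(\alpha)$, or a $w$ sampled in $S_K(\alpha)$, for some good $\alpha$. Only $J$-, $K$- and $A$-wires carry $u$. By Lemma 12, a private $u$ therefore never leaves its slab, and all agreement conditions for $u$ in that slab hold automatically. The same is true of $v$ and $w$. Consequently, private values affect only the phases of tiles in clusters and the new factors $h_c(Y)$.

Condition on all seeds other than the private values. If an agreement condition fails anywhere, the product of the factors is zero both before and after the replacement. Assume, then, that they all hold.

Fix a cluster with index set $\Delta$, and use the coordinates of Lemma 13. For fixed $b$ and $a$, the tiles of the cluster with $i=b$ and cell $a$ are connected by $J$- and $K$-wires. Indeed, if $b\in\Delta$, they form a complete grid inside one $I$-slab. Otherwise they form the planes $j=c$ and $k=c'$ for $c,c'\in\Delta$, and each plane of the first kind crosses each plane of the second.

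These tiles therefore share one value $u_b(a)$. We define $v_b(a)$ and $w_b(a)$ in the same way. It follows that all amplifiers in the cluster compute the same
$$
Y=\Big(\sum_bu_b,\ \sum_bv_b,\ \sum_bw_b\Big).
$$
For $b\in\Delta$, the vectors $u_b,v_b,w_b$ are private, so they are independent and uniform. For $b\notin\Delta$ they are not private, by Lemma 13, so the conditioning fixes them. Since $\Delta$ is nonempty, $Y$ is uniform. The vectors $Y$ of different clusters are independent.

Let $\hat u_b$ be $u_b$ extended by the indicator of $b=\bot$, and similarly for $\hat v_b$ and $\hat w_b$. The cluster contains exactly the tiles for which $i,j,k$ are not all outside $\Delta$. By trilinearity, the product of its phases is
$$
\chi(Y)\cdot(-1)^{\tau\left(\sum_{b\notin\Delta}\hat u_b,\ \sum_{b\notin\Delta}\hat v_b,\ \sum_{b\notin\Delta}\hat w_b\right)} .
$$
The second sign is fixed by the conditioning. Apart from that sign, the phases and amplifiers of the cluster contribute $\gamma^{|\Delta|}\,\mathbb E[\chi(Y)]$ before the replacement. Afterwards they contribute
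$$\mathbb E\Big[\chi(Y)\prod_{c\in\Delta}h_c(Y)\Big].$$
These are equal by (3). Multiplying over the clusters and averaging over the conditioned seeds proves (1). ∎

## 5 Conclusions and discussion

Freeness restricts correlations: perfect correlation in the triangle is quasiprobabilistic [8], but is impossible in any free causal theory [1]. We have shown that freeness places no further restriction on the decision problems that a tomographically local theory can solve efficiently. Nor does any bound on network correlations that classical probability satisfies.

This bears on the search for principles proposed in [10]. Unless BQP = AWPP, a principle that limits standard theories to quantum computation, and that quantum theory obeys, must refer to more than the sets $\mathsf T(\mathcal G)$. Knowing that these sets are exactly the quantum ones is not enough.

Our systems have fixed finite dimension, but the hidden variables that explain their correlations grow with the circuit. Some such growth is to be expected. Suppose each system had a fixed finite hidden variable and each test a fixed stochastic map on these variables. Sampling gate by gate, with the probabilities supplied as advice, would then give $\mathrm{AWPP}\subseteq\mathrm{P/poly}$.

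Three questions remain open here. First, our theorem does not cover tasks that bound the dimension of a transmitted non-classical system, and principles of that kind might still limit computation. Second, we have not imposed reversibility, purification or unrestricted effects, and we do not know which of these are compatible with Theorem 3. Third, we reproduce the acceptance probability of a quasiprobabilistic computation. Can a theory with classical correlations also sample every nonnegative distribution on many output bits that such a computation generates?

## A Proof of Proposition 6

**The theory.** For a wire type with space $V$, introduce a system with space $\mathbb R\oplus V$. Let $\mathbf e=(1,0)$, and let $\mathbf u$ be the functional that reads the first coordinate. For a gate $T$ with $s$ inputs and $s'$ outputs, introduce the test
$$
M_o=\tfrac12\big(\mathbf e^{\otimes s'}\mathbf u^{\otimes s}+o\,T\big),\qquad o=\pm1 .
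$$
Here $T$ is extended by zero outside the tensor product of the spaces $V$.

Expand a closed circuit of these tests. A term vanishes unless the two ends of every wire choose the same summand. In a connected circuit only two terms survive, and they give (2). By (1) we have $|Z(C)|\le1$, so these numbers are nonnegative.

Let $\mathsf T^+$ be generated by the new tests and those of $\mathsf T$, under composition, coarse-graining, recording of outcomes and classical control. We identify tests that have the same matrices. Each test of $\mathsf T^+$ then has a finite description in terms of the generators.

In a closed circuit, fix all outcomes of the generators and all classical values used for control. The resulting term is the product of a circuit in $\mathsf T$ and a circuit of new tests, with no wires between them. It is therefore nonnegative.

Take $\mathbf u$ as the unit effect of each new system. Every generator, summed over its outcomes, preserves the unit effects, and the generating operations preserve this property. Thus probabilities sum to one, and each system has a unique deterministic effect.

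Since the gate sets are spanning, the states of each new system span $\mathbb R\oplus V$ and its effects span the dual. Products of these, and of the states and effects of $\mathsf T$, span all composite spaces and their duals. Hence $\mathsf T^+$ is tomographically local, and so it is standard.

**The correlations.** Clearly $\mathsf T(\mathcal G)\subseteq\mathsf T^+(\mathcal G)$. For the converse, fix a model in $\mathsf T^+$ and a finite description of each of its tests. Give a distinct name to every occurrence of a new test in these descriptions.

We simulate each new system classically. Its wire $e$ carries a sign $\sigma_e$ and a record. The record contains the port from which the wire left, and the past of the emitting gate, with all names and seeds.

A new test $t$ merges its incoming records, using the names to identify common gates. It adds itself and its seed, and computes $b_t$. It then draws independent uniform signs for its outgoing wires, and gives the outcome $o$ with probability
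$$
\tfrac12\Big(1+o\,b_t\prod_{e\ni t}\sigma_e\Big),
$$
where the product is over all wires incident to $t$. This is a stochastic map because $|b_t|\le1$.

Consider a connected closed circuit of new tests. When we multiply these probabilities and average over the signs, only two terms survive. They give
$$2^{-|C|}\Big(1+\prod_to_tb_t\Big).$$
Averaging over the seeds gives (2), by (1). Different components are independent. The simulation therefore reproduces every term in the decomposition above, and hence the observed distribution.

It remains to make the classical systems finite, which we do as in [20]. The observed distribution is a point in a finite-dimensional space. It is a countable convex combination of the distributions obtained by fixing one seed. It is therefore a finite convex combination of them, so we may give that seed finite support. Repeat this for each of the finitely many seeds.

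Only finitely many records can now occur. Every node thus uses only tests of $\mathsf T$, finite classical systems and classical control. The observed distribution lies in $\mathsf T(\mathcal G)$. ∎

## B Proofs of Lemmas 8, 9 and 10

### B.1 Proof of Lemma 8

Write $g(x)=\sum_y s(x,y)$, where $y$ ranges over strings of polynomial length and $s(x,y)\in\{0,\pm1\}$ is computable in polynomial time. Consider a one-tape machine with weighted transitions. It guesses $y$, computes $s(x,y)$, takes one step of weight $s(x,y)$ and $\pi(|x|)$ steps of weight $1/2$, and halts. All other steps have weight $1$. The total weight of its runs is $f(x)$.

By the standard sweeping simulation [21], we may assume that the machine is oblivious. That is, its head trajectory and halting time depend only on $|x|$.

Encode runs by Cook–Levin tableaux on $\Gamma$, with $a_1$ the tape position and $a_2$ the time step. The symbol at a cell records:

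- the tape square before and after the step, including the machine state if the head is present;
- the transition used at that square, if any;
- any movement of the head across either side, with its direction and state.

Adjacent symbols are compatible if they agree on their common side, and a halted machine idles. At the boundary we require that the run starts from $\xi$ with the head on the first square, never leaves the grid, and has halted by the last row. The symbols allowed at $a$ then depend only on the data in part 1 of the lemma.

Tableaux correspond bijectively to the runs that fit in the grid. By obliviousness, either all runs fit or none do. They all fit once $N$ is at least a polynomial $N_0(|x|)$.

Give each symbol the weight $\omega$ of its transition, or weight $1$ if it has none. Replace it by $2|\omega|$ copies, each marked with the sign of $\omega$. Let $\Theta$ be the resulting finite set of symbols. The number of tableaux, counted with the product of their signs, is now $2^mf(x)$ if the runs fit, and $0$ otherwise.

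At each cell $a$, impose the following equations over $\mathbb F_2$ on variables $V_\theta(a)$ and $W_\theta(a)$, for $\theta\in\Theta$:

- $V_\theta(a)+W_\theta(a)=0$ for every $\theta$;
- $1+\sum_\theta V_\theta(a)=0$;
- $V_\theta(a)W_{\theta'}(a)=0$ for $\theta\ne\theta'$;
- $V_\theta(a)=0$ if $\theta$ is not allowed at $a$;
- $V_\theta(a')W_{\theta'}(a)=0$ if $a'$ is the left or lower neighbour of $a$, and $\theta$ at $a'$ is incompatible with $\theta'$ at $a$.

The solutions correspond bijectively to tableaux. Denote the left-hand sides by $P_{a,l}$. Choose $r>|\Theta|$ at least as large as the number of equations at any cell, and set
$$
\tau_a=\sum_lU_l(a)\,P_{a,l}(V,W)+\sum_{\theta\text{ negative}}V_\theta(a).
$$
Unused coordinates of $U$, $V$ and $W$ do not appear. The expression is affine in each of $U$, $V$ and $W$. We make it trilinear by inserting the appropriate extra coordinate wherever a monomial lacks a factor. This proves part 1.

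Averaging over $U$ enforces all the equations. Hence $\beta$ is $2^{-2|\Theta|m}$ times the signed number of tableaux. Part 2 follows with $\gamma=2^{2|\Theta|-1}$, since $3r-1\ge2|\Theta|$. ∎

### B.2 Proof of Lemma 9

For $s\in\{\pm1\}^\Gamma$, define the signed weight
$$
\mu(s)=\beta\prod_{c\in\Gamma}\frac{1+s_c\gamma}{2}.
$$
Summing one coordinate at a time gives
$$
\sum_s\mu(s)\prod_{c\in\Delta}s_c=\gamma^{|\Delta|}\beta,\qquad\sum_s\mu(s)=\beta,\qquad\sum_s|\mu(s)|=\gamma^m|\beta|\le1 .
$$
The positive part of $\mu$ therefore has mass at most $(1+\beta)/2$, which is the probability that $\chi(Y)=1$. The negative part has mass at most $(1-\beta)/2$, which is the probability that $\chi(Y)=-1$.

Moreover, $\mathbb F^3$ has $2^{3rm}$ elements, and $2^{3rm}\mu(s)$ is an integer by Lemma 8. We can thus choose disjoint sets $B_s\subseteq\mathbb F^3$ of probability $|\mu(s)|$, such that $\chi$ equals the sign of $\mu(s)$ on $B_s$. Put $h_c=s_c$ on $B_s$, and $h_c=0$ outside all these sets. For nonempty $\Delta$, the left-hand side of (3) is then the first sum above. ∎

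### B.3 Proof of Lemma 10

There is a real Banach space $\mathbb X$ without the approximation property [15]. By Grothendieck's criterion [22, Theorem 1.e.4], there are $y_n\in\mathbb X$ and $y_n^*\in\mathbb X^*$ with
$$
\sum_n\|y_n^*\|\,\|y_n\|<\infty,\qquad\sum_ny_n^*(y)\,y_n=0\ \text{ for all }y\in\mathbb X,\qquad\sum_ny_n^*(y_n)=1 .
$$
The *nuclear norm* of an operator is the infimum of $\sum_n\|z_n^*\|\|z_n\|$ over its representations as $\sum_nz_n^*(\cdot)z_n$. Consider the finite-rank operators
$$
R_M=\sum_{n\le M}y_n^*(\cdot)\,y_n=-\sum_{n>M}y_n^*(\cdot)\,y_n .
$$
The first expression shows that their traces tend to $1$. The second shows that their nuclear norms tend to $0$. After rescaling, we obtain a finite-rank operator $R$ of trace $1$ and nuclear norm less than $\eta$.

Write $R=\sum_{d=1}^D\phi_d(\cdot)\psi_d$ with $D$ minimal, so that both families are linearly independent. By adding to each $\phi_d$ a small combination of functionals biorthogonal to the $\psi_{d'}$, we can make any sufficiently small change to the matrix $(\phi_d(\psi_{d'}))$. Choose a change that makes this matrix rational and keeps its trace equal to $1$. If the change is small enough, the $\phi_d$ remain independent and the nuclear norm remains less than $\eta$.

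Finally, choose a representation $R=\sum_nz_n^*(\cdot)z_n$ with nonzero terms and $\rho=\sum_n\|z_n^*\|\|z_n\|\le\eta$. With probability $\|z_n^*\|\|z_n\|/\rho$, let
$$
(\Psi,\Phi)=\sqrt\rho\,\Big(\frac{z_n}{\|z_n\|},\frac{z_n^*}{\|z_n^*\|}\Big).
$$
Both vectors have norm at most $\sqrt\eta$, and both sides of (4) equal $\phi(R\psi)$. ∎

## C Proofs of Lemmas 12 and 13

In this appendix, a comparison such as "$z_p>1$" at a tile refers to its label. Every wire type occurs in some $C_{N,\xi}$. Hence a wire in direction $p$ preserves all comparisons not involving $z_p$. It also preserves the recorded symbol, unless $p=a_1$.

### C.1 Proof of Lemma 12

Let $S=S_I(\alpha)$, and let $p_1,\dots,p_6$ be the directions $j_1,\dots,a_2$ in order. No credit ends at $\alpha$. So its $I$-input comes from a tile $t_0$, and no tile of $S$ has a failed check or an input from a probe.

**The shape of $S$.** Write $\partial_pt$ for the tile that feeds the $p$-input of $t$. For $t\in S$, it is defined iff $z_p>1$ at $t$. If $z_p,z_q>1$ at $t$, then the passing check for these directions gives
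$$
\partial_p\partial_qt=\partial_q\partial_pt. \tag{5}
$$
By the definition of the route, $S$ consists of those tiles
$$
t(n)=\partial_{p_1}^{n_1}\cdots\partial_{p_6}^{n_6}t_0
$$
that are defined. The exponents count the steps of the route in each direction, so different $n$ give different tiles. All tiles passed in evaluating this expression also lie in $S$.

Suppose that $\partial_{p_l}t(n)$ is defined. The comparison $z_{p_l}>1$ is preserved in the other directions, so (5) lets us move $\partial_{p_l}$ past the first $l-1$ powers. This gives $\partial_{p_l}t(n)=t(n+e_l)$.

Thus $S$ is closed under the six maps, and they commute on it. It follows that whether $\partial_{p_l}$ is defined at $t(n)$ depends only on $n_l$. Since the circuit is finite, $S$ is a rectangular box, with some side lengths $N_p$.

The tile $t(n)$ has an output in direction $p_l$ iff $n_l>0$, and that output feeds $t(n-e_l)$. Hence no wire in these six directions enters or leaves $S$. We give $t(n)$ the coordinates $N_{p_l}-n_l$.

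**The labels.** Consider a complete line of $S$ in direction $p$, and any direction $q\ne p$. The comparison of $z_p$ with $z_q$ starts as $<$ or $=$, and ends as $=$ or $>$. Along a wire, the only possible consecutive pairs are
$$(<,<),\qquad(<,=),\qquad(=,>),\qquad(>,>).$$
So equality occurs exactly once on the line, with $<$ before it and $>$ after it.

If $p$ and $q$ are both directions of $S$, each rectangle in these directions has exactly one equality in every row and every column. Hence $N_p=N_q$, and we call this common length $N$. As $z_q$ increases, the position of the equality in direction $p$ increases strictly. The equalities therefore lie on the diagonal. All comparisons among $1$, $N$ and the six coordinates of $S$ now agree with the actual coordinates.

For $l=1,2$, let $c_l$ be the position of the equality $j_l=i_l$ on a $j_l$-line. It is the same on all such lines, since the other five directions preserve this comparison. The comparison of $i_l$ with $j_l$ then agrees with $i_l=c_l$.

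Any other comparison involving $i_l$ is constant along $j_l$, so we may evaluate it where $j_l=c_l$. There the label says $i_l=j_l$. Every label is a consistent ordering, so this comparison also agrees with $i_l=c_l$. For the comparison of $i_1$ with $i_2$, we evaluate where $j=c$.

Finally, the recorded symbol depends only on $a_1$, and so defines a word $\xi$. Its last symbol is blank, and a blank is followed only by blanks, because the same holds in every circuit of Section 4.2. Thus $S$ has exactly the labels of the slab $\{i=c\}$ in $C_{N,\xi}$. The proofs for $S_J(\alpha)$ and $S_K(\alpha)$ are the same. ∎

### C.2 Proof of Lemma 13

We consider only slabs of good amplifiers. By Lemma 12, two slabs of the same kind are equal or disjoint. Each slab determines its amplifier, through its exit wire. We say that two slabs of different kinds *meet* if they share a tile.

Suppose that an $I$-slab $S$ and a $J$-slab $S'$ share a tile. They then share its whole connected component $P$ under $K$- and $A$-wires. Hence they have the same $N$ and $\xi$, and they assign the same coordinates $k$ and $a$ on $P$.

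The label $i=k$ holds on $P$ at exactly one value of $k$. That value is the $i$-coordinate of $P$ in both slabs, and the same argument applies to $j$. So the two slabs assign the same coordinates to every common tile. Their intersection consists of all tiles of $S$ whose $j$-coordinate is the index of $S'$, and likewise with the roles exchanged. Other pairs of kinds behave in the same way. In particular:

$(\ast)$ *If two slabs of different kinds both meet a slab of the third kind, then they meet each other.*

Indeed, their intersections with the third slab fix different coordinates there, so they cross.

Let $\alpha$ be good. Its two checks pass, so $S_I(\alpha)$ meets $S_J(\alpha)$ at a tile labelled $i=j$, and meets $S_K(\alpha)$ at a tile labelled $i=k$. The three slabs therefore have the same $N$, $\xi$ and index. By $(\ast)$, they meet pairwise.

Write $\alpha\sim\alpha'$ if some slab of $\alpha$ meets some slab of $\alpha'$. In such a pair, $(\ast)$ lets us replace either slab by the slab of the third kind belonging to the same amplifier. Repeating this reaches all six ordered pairs of different kinds. So every slab of $\alpha$ meets every slab of $\alpha'$ of a different kind.

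If $\alpha\sim\alpha'\sim\alpha''$, then $S_J(\alpha)$ and $S_K(\alpha'')$ both meet $S_I(\alpha')$, and $(\ast)$ gives $\alpha\sim\alpha''$. Thus $\sim$ is an equivalence relation, and we take its classes as the clusters. Part 1 follows, and the members of a cluster share $N$ and $\xi$.

Suppose that $\alpha\sim\alpha'$ have the same index $c$. Then $S_I(\alpha)$ and $S_I(\alpha')$ both contain the tiles of $S_J(\alpha)$ with $i=c$. Hence they are equal, and $\alpha=\alpha'$. This proves part 2.

Within a cluster, the coordinates agree on all overlaps, so they define a map onto the set in part 3. Suppose that two tiles have the same coordinates. If they lie in slabs of the same kind, those slabs have the same index and so coincide. If they lie in slabs of different kinds, those slabs meet, and the description of their intersection shows that both tiles lie in it. In either case the two tiles lie in one slab, and are therefore equal. The map is a bijection. ∎
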